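# The Price of Disagreement on Equilibria in Multiagent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learner $RV_{\sigma(t)}$ of Banerjee and Peng gives each agent its portion of an arbitrary Nash equilibrium, whereas its predecessor ReDVaLeR needs portions of one common equilibrium. We determine what this relaxation costs in general games. Say that the portions *$k$-agree* if every $k$ of them belong to a common equilibrium. For a fixed number $n$ of agents with $m$ actions each, and a small fixed $\epsilon$, we show that the randomized communication needed to reach an $\epsilon$-equilibrium is (a) $\Theta(m^{n-1})$ if $k=1$, (b) $\Theta(m^{n-k+1})$ if $2\le k\le n-2$, and (c) $\Theta(m)$ if $k=n-1$. When agents observe only actions, these bounds divided by $\log m$ are the optimal self-play convergence times. For payoffs of known finite precision, an asymptotically no-regret learner attains them. With six actions and growing $n$, polynomial communication suffices if and only if $n-k=O(\log n)$.

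## 1 Introduction

Several multiagent learning algorithms rely on advice: before play starts, each agent is told its own portion of a Nash equilibrium. ReDVaLeR [2] requires all portions to come from the same equilibrium. Banerjee and Peng [1] drop this requirement in $RV_{\sigma(t)}$, a learner designed to combine near-best response to eventually stationary opponents, no-regret, and convergence in self-play. Their convergence analysis covers $2\times2$ games and games with a unique completely mixed equilibrium. In the latter class the portions cannot disagree. Further generalization is left as future work.

This paper asks how good such a generalization can be. Agents who hold portions of the same equilibrium can play it in the first round. How long must they take when the portions come from different equilibria, and how much does partial agreement help?

We say that the portions $k$-agree if any $k$ of them extend to an equilibrium. Thus $k=1$ is the assumption of $RV_{\sigma(t)}$ and $k=n$ is that of ReDVaLeR. For every fixed $n$ and $k$, and every sufficiently small fixed $\epsilon$, we find the communication complexity of $\epsilon$-equilibrium up to a constant factor (Table 1).

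**Table 1.** Bits needed by $n$ agents with $m$ actions and $k$-agreeing portions.

| Agreement | $k=1$ | $2\le k\le n-2$ | $k=n-1$ | $k=n$ |
|---|---|---|---|---|
| Communication | $\Theta(m^{n-1})$ | $\Theta(m^{n-k+1})$ | $\Theta(m)$ | $0$ |

Publishing the whole game takes $O(m^n)$ bits, so uncoordinated portions save just one factor of $m$ over brute force. Further agreement pays off unevenly. For six agents, the exponents at $k=1,\dots,5$ are $5,5,4,3,1$. In particular, with four or more agents, pairwise agreement is asymptotically worth no more than none.

These bounds determine the best convergence time of learners that observe actions. We also prove a lower bound exponential in $n-k$ for games with six actions. For learners that observe policies with unlimited precision, we prove PPAD-hardness at inverse-polynomial accuracy whenever $k\le n-2$.

Sections 2 and 3 give definitions and earlier work. Section 4 describes the constructions, section 5 contains the theorems and proofs, and section 6 concludes.

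## 2 Multiagent Learning with Equilibrium Portions

A game has $n\ge2$ agents with $m$ actions each. Agent $i$ has a payoff matrix $\mathbf R_i$ with entries in $[0,1]$. A policy $\pi_i$ is a distribution over its actions, and $V_i(\pi)$ is its expected payoff at the profile $\pi$. We may describe games with fewer actions, since duplicating actions changes nothing below.

**Definition 1** *The* gain *of action $a$ for agent $i$ at $\pi$ is $V_i(a,\pi_{-i})-V_i(\pi)$. A profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no gain exceeds $\epsilon$. An NE is a $0$-NE.*

If $\sum_i\|\pi_i-\pi_i'\|_1\le\eta$, then the gains at $\pi$ and $\pi'$ differ by at most $2\eta$.

**Definition 2** *Policies $\pi_1^*,\dots,\pi_n^*$, called* portions, *$k$-agree if for every set $K$ of $k$ agents there is an NE $\pi$ with $\pi_i=\pi_i^*$ for all $i\in K$.*

**Definition 3** *In a* protocol, *agent $i$ receives $\mathbf R_i$ and $\pi_i^*$. The agents broadcast bits, using shared and private randomness, and each then outputs its own policy. $C_\epsilon(n,m,k)$ is the least worst-case number of bits of a protocol whose output is an $\epsilon$-NE with probability at least $9/10$ whenever the portions $k$-agree.*

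A *learner* chooses a policy in each round of the repeated game. Its regret after $T$ rounds is $\max_a\sum_{t\le T}\big(V_i(a,\pi^t_{-i})-V_i(\pi^t)\big)$. It is *no-regret* if, against any opponents, this is at most $o(T)$ almost surely.

## 3 Related Work

Knowledge of one's own equilibrium portion is used by WoLF-IGA [3], ReDVaLeR [2] and $RV_{\sigma(t)}$ [1]. AWESOME [4] uses an entire common equilibrium. Our results concern extensions of the assumption in [1] to all games. They do not conflict with guarantees for the special classes treated there.

Conitzer and Sandholm [5] and Hart and Mansour [6] introduced communication complexity as a bound on learning time. For constant $\epsilon$ and no advice, Babichenko and Rubinstein [7] proved a bound of $2^{\Omega(n)}$ for two-action games. Göös and Rubinstein [8] proved $m^{2-o(1)}$ for two agents. In their games an equilibrium policy describes all or part of the hidden end of a path, which is just what a portion would reveal. We know of no published lower bound that allows for portions.

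Our lower bounds use the hardness of set disjointness [9, 10] and the End-of-Line bound of [8]. Attaching a fallback to a game whose other equilibria are hard to find is an idea from NP-hardness proofs [11, 12]. Here the fallback must itself be hard, and with three or more agents $m^{2-o(1)}$ is not hard enough. Section 5.2 therefore extends [8] to more agents. It borrows from [7, 8] the imitation payoffs, the local reports and the splitting of a vertex among agents. Its forward and backward layers around a path go back to Hirsch, Papadimitriou and Vavasis [13].

Our protocol for $k=n-1$ uses multiplicative weights with sampling [14]. Distributed multiplicative weights as in [15] sends a vector in each of logarithmically many iterations. We remove the logarithm by rejection sampling from outdated weights, a device also used in quantum algorithms for zero-sum games [16].

## 4 Our Approach: Hiding the Advised Equilibria

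Our statements about learners assume

1. that an agent knows $n$, $m$, its index, its own payoffs and its own portion;
2. that it observes the joint action after every round;
3. that its memory and computation are unrestricted.

Section 5.5 discusses the observation of policies.

In all our hard games, every portion is the same pure action, called $0$, so the portions carry no information. For each set $K$ of $k$ agents we hide an equilibrium in which exactly the members of $K$ play $0$. The hidden equilibria come from the following kind of object.

**Definition 4** *A* guarded game *$H$ gives agent $i$ a set $P_i$ of* regular actions, *a set $O_i$ of* objections, *and payoffs $H_i(a_i,a_{-i})\in[0,2]$ for $a_i\in P_i\cup O_i$ and $a_{-i}\in P_{-i}=\prod_{j\ne i}P_j$. A $\delta$-solution is a profile $\pi$ of policies over regular actions such that $H_i(a,\pi_{-i})\le H_i(\pi)+\delta$ for all $i$ and all $a\in P_i\cup O_i$.*

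**Definition 5** *Let $G$ be a game with payoffs $G_i\in[0,1]$, called the* fallback. *In the game $G\oplus H$, agent $i$ has its actions from both $G$ and $H$, and*

$$
8R_i(a)=\begin{cases}5+G_i(\bar a)&\text{if $a_i$ is an action of $G$},\\ 6+H_i(a)&\text{if } a_i\in P_i\cup O_i \text{ and } a_{-i}\in P_{-i},\\ 0&\text{otherwise.}\end{cases}
$$

*Here $\bar a$ replaces each action outside $G$ by that agent's first action in $G$.*

We use two guarded games. Write $r=n-k$ and $[M]=\{1,\dots,M\}$. When the agents playing $0$ form a set $K$ of size $k$, we list the others as $i_1<\dots<i_r$. In both games every agent has an objection $\bot$ that always pays $1$.

**The game $H^{\rm I}$**, for $1\le k\le n-1$. Let $A,B\subseteq[M]^r$ intersect, and let $P_i=\{0\}\cup[M]$. A regular action pays $1$ if exactly $k$ agents play $0$ and $(a_{i_1},\dots,a_{i_r})$ lies in the agent's set. Otherwise it pays $0$. The set is $A$ for agent 1 and $B$ for all other agents. The only objection is $\bot$.

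**The game $H^{\rm II}$**, for $2\le k\le n-2$. For each set $K$ of $k$ agents, let $A_K,B_K\subseteq[M]^r\times[M]$ intersect. The smallest member of $K$ *holds* $A_K$, and the second smallest holds $B_K$. The regular actions are $0$, the *letters* $w\in[M]$, and a separate copy of $[M]$ whose elements are *keys*.

A regular action pays $1$ if the joint action is *valid*, and $0$ otherwise. Validity means that exactly $k$ agents play $0$, that $i_3,\dots,i_r$ play letters, and that $i_1,i_2$ do not play two different keys.

Besides $\bot$, each agent $i$ has objections called *tests*. A test pays $0$ unless exactly $k-1$ other agents play $0$. In that case let $K$ consist of these agents and $i$. The test then pays $1+t$, where $t$ is defined as follows.

- There are four *balance* tests, with $t=\pm\big(\mathbf 1[i_s\text{ plays a key}]-\frac12\big)$ for $s=1,2$.
- There is a *challenge* for each $j\in[M]$. If $i$ holds $Z\in\{A_K,B_K\}$, then

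$$
t=\mathbf 1[i_1\text{ plays key }j]-\tfrac12+\tfrac12\,\mathbf 1\big[i_1,\dots,i_r\text{ play letters }w_1,\dots,w_r\text{ and }(w,j)\notin Z\big].\tag{1}
$$

If $i$ holds neither set, its challenges have $t=0$.

The hidden element of $H^{\rm II}$ has $r+1$ coordinates, although only $r$ agents avoid action $0$. The extra coordinate is stored in their mixed policies and is checked through the deviations of two members of $K$. This is why the exponent rises by one exactly when $k\ge2$ and $r\ge2$.

## 5 Analysis

Unless stated otherwise, $n$, $k$ and $\epsilon\le1$ are fixed and $m$ is large.

### 5.1 Upper bounds

Call a policy *rounded* if its entries are multiples of $1/\lceil 2nm/\eta\rceil$. Every policy is within $\ell_1$ distance $\eta/(2n)$ of a rounded one. Counting shows that a rounded policy can be described with $O(m\log(2n/\eta))$ bits.

**Lemma 1** *For all $n$ and $1\le k<n$, we have $C_\epsilon(n,m,k)=O\big(nm\log n+rm^r+(k-1)m^{r+1}\big)$, with a constant depending only on $\epsilon$.*

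**Proof:** Let $\eta=\epsilon/6$. Agents $1,\dots,k$ publish rounded portions $\hat\pi_1,\dots,\hat\pi_k$. With these policies fixed, each agent $i>k$ publishes its expected payoff, to within $\eta$, for each of the $m^r$ joint actions of the last $r$ agents. Each agent $2\le i\le k$ publishes such a table for each of its own $m$ actions.

Agent 1 can now estimate every gain to within $2\eta$, at any profile extending $\hat\pi_1,\dots,\hat\pi_k$. By $k$-agreement, some rounded extension has all estimated gains at most $4\eta$. Agent 1 publishes such an extension, and it is a $6\eta$-NE. □

For $k=n-1$ this bound can be improved.

**Lemma 2** $C_\epsilon(n,m,n-1)=O(m)$.

**Proof:** Let $\eta=\epsilon/5$. Let $z^*$ be a policy of agent $n$ that completes the other agents' portions to an NE. Those agents publish rounded portions $\hat\pi_{-n}$. Agent $n$ publishes the set $J$ of its actions that are within $\eta$ of a best response to $\hat\pi_{-n}$. This set contains the support of $z^*$.

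For $i<n$, let $u_{i,a}(j)\in[-1,1]$ be the gain of action $a$ for agent $i$ at $(\hat\pi_{-n},j)$. Then $\langle u_{i,a},z^*\rangle\le\eta$. It suffices to find a distribution $\hat z$ on $J$ with $\langle u_{i,a},\hat z\rangle\le5\eta$ for all $i,a$.

**Step 1: the iteration.** Each agent $i<n$ keeps a private vector $W_i\in\mathbb R^J$, initially zero. Let $z(j)$ be proportional to $\exp(-\eta\sum_iW_i(j))$. In each iteration, the agents draw $O(\log m)$ public samples from $z$ and form their empirical distribution $\hat z$. If $\hat z$ meets all the constraints, they stop. Otherwise the first agent $i$ with a violated constraint $u=u_{i,a}$ adds $u$ to $W_i$.

By Hoeffding's inequality, with probability at least $0.995$ we have $|\langle u_{i,a},\hat z-z\rangle|\le\eta$ for all $i,a$ throughout the first $1+\ln m/(2\eta^2)$ iterations. Each update then has $\langle u,z\rangle\ge4\eta$. It changes the Kullback–Leibler divergence $D(z^*,z)$ by

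$$
\eta\langle u,z^*\rangle+\ln\sum_jz(j)e^{-\eta u(j)}\le\eta^2-4\eta^2+\eta^2=-2\eta^2 .
$$

The divergence is initially at most $\ln m$, so the agents stop within these iterations.

**Step 2: the sampling.** Let $\Lambda=\lfloor\ln m/(8n\eta)\rfloor$. Once every $\Lambda$ iterations, agent $i$ publishes $W_i$ rounded to multiples of $\Lambda$. Call the latest such vector $\tilde W_i$. There are $O(1)$ publications, with $O(1)$ bits per coordinate, and always $\|W_i-\tilde W_i\|_\infty\le2\Lambda$.

To draw a sample, agent $n$ proposes $j$ with probability proportional to $\exp(-\eta\sum_i\tilde W_i(j))$. Each agent $i<n$ independently accepts with probability

$$
\exp\big(-\eta(W_i(j)-\tilde W_i(j)+2\Lambda)\big)\in[e^{-4\eta\Lambda},1].
$$

A proposal accepted by all has distribution exactly $z$, and all accept with probability at least $m^{-1/2}$. So with probability at least $0.995$, the whole protocol needs only $O(\sqrt m\log^2m)$ proposals. These cost $o(m)$ bits. The agents abort if they exceed the bound on iterations or on proposals. □

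### 5.2 A hard fallback game

We need a fallback that costs more than $m^{n-1}$ bits. We start from the following result, which combines Lemmas 3 and 4 and Fact 6 of [8].

**Lemma 3** [8] *There are a finite set $\Sigma$, a function $g:\Sigma^2\to\{0,1\}$, and bounded-degree digraphs $F_0$ on $\{0,1\}^D$ with a special vertex $s$, in which adjacent vertices differ in $O(1)$ bits, such that the following holds. Alice and Bob each hold a symbol of $\Sigma$ for every edge. An edge is* present *if $g$ of its two symbols is $1$. A vertex is* defective *if its in-degree and out-degree in present edges are not $(1,1)$, or, for $s$, not $(0,1)$. Finding a defective vertex with probability $2/3$ requires $2^D/D^{O(1)}$ bits.*

We first put the graph into a convenient form.

**Lemma 4** *Fix $d\ge2$, let $q$ be a large power of two, and let $D=(d-1)\log_2q$. There is a digraph $F$ on words in $[q]^d$, with a special edge $(v_0,v_1)$, in which each input of Lemma 3 determines a set of* active *edges, such that:*

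1. *$F$ is simple as an undirected graph, its degree is bounded by an absolute constant, and adjacent words differ in exactly one position.*
2. *Whether $e$ is active is a known function of $O(1)$-bit symbols $\alpha_e$ and $\beta_e$, known to Alice and Bob respectively.*
3. *The active edges form vertex-disjoint directed paths and cycles. One path begins with $(v_0,v_1)$.*
4. *Call a vertex other than $v_0$ an* end *if it meets exactly one active edge. Given an end, the parties can find a defective vertex with $O(1)$ bits.*

**Proof:** View the vertices of $F_0$ as words in $[q]^{d-1}$. For each edge $(u,v)$ with $u\ne v$, choose words $u=u^0,u^1,\dots,u^l=v$ that change the differing positions one at a time. These words are within $O(1)$ bits of $u$, so the sequence meets those of only $D^{O(1)}$ other edges. We can therefore greedily give each edge a tag $t\in\{3,\dots,q\}$ so that sequences that meet have different tags. Replace the edge by the path

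$$
(u,1),\ (u^0,t),\ \dots,\ (u^l,t),\ (v,1).
$$

Make this path active if $(u,v)$ is present, $v\neq s$, no other present edge leaves $u$, and no other present edge enters $v$. Finally, add an always active edge from $v_0=(s,2)$ to $v_1=(s,1)$.

Properties 1–3 are immediate. Every end has the form $(u,1)$. If neither $u$ nor any of its neighbors in $F_0$ is defective, then $(u,1)$ meets zero or two active edges. So it suffices to inspect $u$ and its neighbors. □

**Geometry.** Identify a word with the $0/1$ vector in $\mathbb R^{dq}$ that has one $1$ for each position, and identify an edge with a segment. Let $F^+$ be $F$ together with the origin and the edge $(0,v_0)$. Let $L\subseteq F^+$ be the union of this edge and the active edges. In this subsection $\|\cdot\|$ is the Euclidean norm, and constants may depend on $d$ but not on $q$. *Path distance* is measured along $F^+$, with every edge given length $1$.

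Two distinct edges of $F^+$ are either disjoint or meet only at a common endpoint, at a nonzero angle. Up to permuting coordinates, the number of configurations of two edges is bounded in terms of $d$. Hence:

**(G)** If $p,p'\in F^+$ and $\|p-p'\|$ is below a suitable constant, then their path distance is $O(\|p-p'\|)$.

Parametrize each component of $L$ by a map $\gamma$ on $\mathbb R$ that follows the directions of the edges, visits vertices at integers, and is affine in between. For a cycle, $\gamma$ is periodic. For a path, it is defined on an interval and extended by constants on both sides.

For a vector $y$, let $p(y)=\gamma(\tau(y))$ be a nearest point of $L$, with ties broken by a fixed order on the edges. On a path, $\tau(y)$ is taken in the defining interval. Fix a small constant $h>0$. We define a zone and a value $f(y)$ as follows.

| Zone | Distance from $y$ to $L$ | $f(y)$ |
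|---|---|---|
| 0 | $[0,h]$ | $\gamma(\lfloor\tau(y)+5/4\rfloor)$ |
| 1 | $(h,2h]$ | $\gamma(\lfloor\tau(y)+1/2\rfloor)$ |
| 2 | $(2h,3h]$ | $\gamma(\lfloor\tau(y)-1/4\rfloor)$ |
| 3 | $(3h,\infty)$ | $0$ |

Even after averaging, this map has approximate fixed points only near ends.

**Lemma 5** *Let $h$ be small enough. Suppose that $Y$ is a finite set, that $b$ is a convex combination of points of $f(Y)$, and that $\|y-b\|\le h/3$ for all $y\in Y$. Then some $p\in F^+$ within path distance $2$ of an end satisfies $\|y-p\|\le4h$ for all $y\in Y$.*

**Proof:** The set $Y$ has diameter at most $2h/3$, so it lies within two consecutive zones. Moreover,

$$
b\in L\quad\Longrightarrow\quad Y\text{ lies in zone }0.\tag{2}
$$

Since $0\in L$, the set $Y'$ of points of $Y$ outside zone 3 is nonempty. The points $p(y)$ with $y\in Y'$ are within $7h$ of each other. By (G), they lie on one component of $L$, and their parameters can be taken in an interval of length $1/8$. Fix $y\in Y'$ and put $\tau=\tau(y)$. It suffices to show that $p=\gamma(\tau)$ is within path distance $2$ of an end.

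Because $F^+$ is simple, a directed walk of length between $1/8$ and $11/8$ is a shortest path. By (G), the Euclidean distance between its endpoints is at least a positive constant independent of $h$.

**Case 1:** $Y'=Y$. The arguments of the floors lie in an interval of length $3/4+1/8<1$. So the floors take at most two consecutive values, and $b=\gamma(t)$ for a convex combination $t$ of them. By (2), $Y$ lies in zone 0, and hence $1/8\le t-\tau\le11/8$. But $\|\gamma(t)-\gamma(\tau)\|\le4h$. Therefore the component is a path whose last vertex is reached between $\tau$ and $t$. That vertex is an end.

**Case 2:** $Y$ meets zone 3. Then $Y'$ lies in zone 2. So $b=\lambda\gamma(t)$, where $0\le\lambda\le1$ and $1/8\le\tau-t\le11/8$. By (2), $b\notin L$, so $\gamma(t)$ is not on the segment $[0,v_0]$. Thus $\gamma(t)$ and the later point $\gamma(\tau)$ both lie in $F$.

Each of these two points has coordinate sum $d$ and at most $d+1$ nonzero coordinates. From $\|\lambda\gamma(t)-\gamma(\tau)\|\le4h$ we get $1-\lambda=O(h)$, and hence $\|\gamma(t)-\gamma(\tau)\|=O(h)$. Therefore the component is a path and $\gamma(t)$ is its first vertex. This vertex is not on $[0,v_0]$, so it is an end. □

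We now turn $f$ into a game.

**Lemma 6** *For each $n\ge2$ there is $\epsilon_1>0$ such that, without portions, finding an $\epsilon_1$-NE of an $n$-agent $m$-action game with probability $3/4$ requires $\Omega(m^{n-1/2})$ bits.*

**Proof:** Let $c$ be the square of an absolute bound on the degree of $F^+$. Choose an integer $\ell$ with $(n\ell-1)/(\ell+2c+1)>n-1/2$, and put $d=n\ell$. Split every vector $y\in\mathbb R^{dq}$ into parts $y_1,\dots,y_n$ of $\ell$ positions each. We choose $h$ small, then $\kappa\le h^2$ much smaller with $1/\kappa$ an integer, and then $\epsilon_1$. Constants in the error estimates depend only on $n$ and $\ell$.

**Step 1: local evaluation.** If $y$ is within $3h$ of $F$, fix a nearest point of $F$, and let $N(y)$ be the set of edges of $F$ that come within path distance $2$ of it. Otherwise let $N(y)=\emptyset$.

The value $f(y)$ is determined by $y$ and by which edges of $N(y)$ are active. In the first case this follows from (G), because $f(y)$ is either $0$ or reached by walking at most $5/4$ from $p(y)$. In the second case only the segment $[0,v_0]$ can be within $3h$ of $y$. Then $f(y)\in\{0,v_0,v_1\}$ does not depend on the input.

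Color the edges of $F$ with $O(1)$ colors so that edges within path distance $6$ of each other get different colors. A *report* assigns a symbol to each color. A report $\hat\alpha$ is *correct at $y$* if it assigns $\alpha_e$ to the color of $e$ for every $e\in N(y)$. Define correctness of $\hat\beta$ in the same way. There is then a publicly known function $\hat f(y,\hat\alpha,\hat\beta)$, with values among the vertices of $F^+$, that equals $f(y)$ whenever both reports are correct at $y$.

**Step 2: the game.** A *grid vector* is an element of $\{0,\kappa,2\kappa,\dots,1\}^{\ell q}$. Let $S$ be the set of grid vectors with at most $\ell+c$ nonzero entries, and let $X=\{x\in\mathbb R^{\ell q}:x\ge0,\ \|x\|_1\le\ell\}$. With indices taken modulo $n$, an action of agent $i$ consists of

- a vector $y_i\in S$;
- a grid vector $o_i$ with at most $c$ nonzero entries outside the supports of $y_i$ and of the $i$th part of $v_0$;
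- a vertex $\xi_{i-1}$ of the simplex $X$;
- a report $\hat\alpha$ if $i=1$, or a report $\hat\beta$ if $i=2$.

Its payoff is

$$
-\|y_i-\xi_i\|^2+\kappa\,\mathbf 1[\text{its report is correct at }y]-\kappa^2\|o_i-\hat f_i(y,\hat\alpha,\hat\beta)\|^2+\langle\xi_{i-1},\,o_{i-1}-y_{i-1}\rangle ,\tag{3}
$$

where the second term is omitted for $i>2$. Payoffs are bounded independently of $q$, and we rescale them to $[0,1]$. Only agent 1's payoff depends on Alice's input, and only agent 2's depends on Bob's. Each agent has $O(q^{\ell+2c+1})$ actions.

Take an $\epsilon_1$-NE, delete all actions that are more than $\sqrt{\epsilon_1}$ worse than a best response, and renormalize. Each agent loses probability at most $\sqrt{\epsilon_1}$. For small $\epsilon_1$, the joint distribution changes by at most $1/100$ in total variation, and every remaining action is within $\kappa^3$ of a best response in the units of (3). We analyze this new profile.

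Put $x_i=\mathbb E\xi_i\in X$ and $b=\mathbb Ef(y)$. Agent $i$ may replace $(y_i,o_i)$ by $(y',0)$, and $\xi_i$ is chosen by another agent. So every supported $y_i$ satisfies

$$
\|y_i-x_i\|^2\le\|y'-x_i\|^2+O(\kappa)\qquad\text{for all }y'\in S.\tag{4}
$$

**Step 3: localization.** We prove two claims.

- (i) Agents 1 and 2 each have a report that is correct at every supported $y$.
- (ii) There is a word $w$ such that the values $f(y)$, over all supported $y$, together use at most $c$ coordinates outside the support of $w$. Moreover, either $w=v_0$, or the support of every supported $y$ contains that of $w$.

If no supported $y$ is within $3h$ of $F$, both claims hold with $w=v_0$, by Step 1.

Otherwise, take a supported $y$ and a point $p_0\in F$ with $\|y-p_0\|\le3h$. Lowering one coordinate of $y_i$ in (4) shows that no coordinate of $y_i$ exceeds the corresponding coordinate of $x_i$ by more than $O(\sqrt\kappa)$. The $i$th part of $p_0$ has at most $\ell+1$ nonzero entries, and they sum to $\ell$. Since $x_i\in X$, it follows that $\|x-p_0\|_1=O(h)$. Applying (4) again shows that *every* supported $y$ is within $O(h)$ of $p_0$.

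By (G), every point of $F^+$ within $3h$ of a supported $y$ is then within path distance $1/4$ of $p_0$. All edges in all the sets $N(y)$ therefore have distinct colors, which proves (i).

Let $w$ be the nearer endpoint of an edge of $F$ containing $p_0$. On the support of $w$, the coordinates of $p_0$ are at least $1/2$, so those of every supported $y$ are positive. Every nonzero $f(y)$ is a vertex within path distance $1/2+1/4+5/4=2$ of $w$. There are at most $c$ such vertices besides $w$, and each adds at most one coordinate to those of a neighbor closer to $w$. This proves (ii).

**Step 4: concentration.** Switching to the report from (i) gains $\kappa$ times the probability of being incorrect, and loses $O(\kappa^2)$. Hence $\Pr[\hat f\ne f(y)]=O(\kappa)$.

Condition on agent $i$'s action $a_i$. Its vector $o_i$ minimizes $\|o-\mathbb E[\hat f_i\mid a_i]\|^2$ to within $\kappa$ among the vectors $o$ allowed with $y_i$. By (ii), the grid rounding of $\mathbb E[f_i(y)\mid a_i]$ is allowed. Thus

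$$
\|o_i-\mathbb E[\hat f_i\mid a_i]\|\le\|\mathbb E[f_i(y)-\hat f_i\mid a_i]\|+O(\sqrt\kappa).
$$

Averaging over $a_i$ gives $\|\mathbb Eo_i-b_i\|=O(\sqrt\kappa)$.

Every supported $\xi_i$ maximizes $\langle\xi,\mathbb Eo_i-\mathbb Ey_i\rangle$ over $X$ to within $\kappa^3$. Since $b_i\in X$, we have $\langle x_i-b_i,\mathbb Eo_i-\mathbb Ey_i\rangle\ge-\kappa^3$. Therefore

$$
\langle x_i-b_i,\ \mathbb Ey_i-b_i\rangle\le O(\sqrt\kappa).\tag{5}
$$

By (ii), the grid rounding of $b_i$ lies in $S$. Using it in (4) and expanding the square gives

$$
\|y_i-b_i\|^2\le2\langle x_i-b_i,\ y_i-b_i\rangle+O(\kappa).
$$

Together with (5), this yields $\mathbb E\|y-b\|^2=O(\sqrt\kappa)$.

**Step 5: decoding.** Let $Y$ be the set of supported $y$ with $\|y-b\|\le h/6$. For small $\kappa$, this set has probability at least $0.99$, and $b'=\mathbb E[f(y)\mid y\in Y]$ is within $h/6$ of $b$. So Lemma 5 applies to $Y$ and $b'$.

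Given a protocol for the game, Alice simulates agent 1 and Bob simulates the others. They sample $y$ from the output profile and exchange it, using $O(\log q)$ bits. With probability at least $\frac34\cdot0.98>\frac23$, the output is an $\epsilon_1$-NE and $y\in Y$. In that event, Lemma 5 and (G) give $O(1)$ candidate vertices, one of which is an end. They check these with $O(1)$ bits.

By Lemmas 3 and 4, the protocol needs $q^{n\ell-1}/(\log q)^{O(1)}$ bits. Take $q$ to be the largest power of two for which the game has at most $m$ actions. The choice of $\ell$ gives the claim. □

### 5.3 Communication with $k$-agreeing portions

We first relate $G\oplus H$ to its two parts. For a policy $\pi_i$ in $G\oplus H$, let $\bar\pi_i$ be the distribution of $\bar a_i$, and let $\pi_i'$ be $\pi_i$ conditioned on $P_i$ (arbitrary if $\pi_i(P_i)=0$).

**Lemma 7** *Every $0$-solution of $H$ is an NE of $G\oplus H$. If $\pi$ is an $\epsilon$-NE of $G\oplus H$ and $\epsilon<1/16$, then $\bar\pi$ is an $8\epsilon$-NE of $G$ or $\pi'$ is a $32\epsilon$-solution of $H$.*

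**Proof:** We use the payoffs $8R_i$. At a $0$-solution every agent earns at least $6$, while actions of $G$ earn at most $6$. This gives the first statement.

Let $p_i=\pi_i(P_i)$ and $Q_i=\prod_{j\ne i}p_j$. If $Q_i\le1/2$, then agent $i$ earns at most $4$ from any action outside $G$ and at least $5$ from any action in $G$. In that case $p_i\le8\epsilon<1/2$.

**Case 1:** some $p_j\le1/2$. Then $Q_i\le1/2$ and $p_i<1/2$ for all $i\ne j$, so $Q_j\le1/2$ as well. Each agent $i$ therefore earns at most $5+G_i(\bar\pi)$. An action $a$ of $G$ would earn it $5+G_i(a,\bar\pi_{-i})$. Hence $\bar\pi$ is an $8\epsilon$-NE.

**Case 2:** all $p_j>1/2$. Then all $Q_i>1/2$. Moving agent $i$'s probability on $P_i$ to an action $a\in P_i\cup O_i$ gains $p_iQ_i\big(H_i(a,\pi'_{-i})-H_i(\pi')\big)$. This is at most $8\epsilon$, so $\pi'$ is a $32\epsilon$-solution. □

Independent agents can keep the number of zeros nearly fixed only by nearly fixing who plays $0$.

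**Lemma 8** *Suppose that under a profile exactly $k$ agents play $0$ with probability at least $1-\delta$, where $(n+1)\delta<1$. Then there is a set $K$ of size $k$ such that each member of $K$ plays $0$, and each other agent avoids $0$, with probability at least $1-\delta$.*

**Proof:** Given the other agents' actions, at most one of the choices "zero" and "nonzero" for agent $i$ makes the count equal to $k$. By independence, one of these choices has probability at least $1-\delta$. Let $K$ consist of the agents whose likely choice is zero. Exactly the members of $K$ play $0$ with probability at least $1-n\delta>\delta$, so $|K|=k$. □

The next lemma shows that the guarded games have the required solutions, and that every approximate solution reveals a hidden element.

**Lemma 9** *Let $H$ be $H^{\rm I}$ or $H^{\rm II}$.*

1. *For every set $K$ of $k$ agents, $H$ has a $0$-solution in which all members of $K$ play $0$.*
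2. *There is $\delta_0>0$ such that a fixed rule, applied to two independent joint actions drawn from any $\delta_0$-solution, names one of the pairs of sets and an element of its intersection with probability at least $1/10$. For $H^{\rm I}$ we may take $\delta_0=1/4$. For $H^{\rm II}$, $\delta_0$ depends only on $n$.*

**Proof:** In $H^{\rm I}$, let the agents outside $K$ play the coordinates of an element of $A\cap B$. Everyone receives the maximum payoff $1$, which proves part 1. In a $\delta$-solution, the objection $\bot$ forces agents 1 and 2 each to earn at least $1-\delta$. One sample then displays an element of $A\cap B$ with probability at least $1-2\delta$.

Now consider $H^{\rm II}$. For part 1, take $(w,j)\in A_K\cap B_K$. For $s=1,2$, let $i_s$ play letter $w_s$ and key $j$ with probability $1/2$ each. For $s\ge3$, let $i_s$ play letter $w_s$. The joint action is always valid, so everyone earns $1$. Agents outside $K$ earn $0$ from tests. For members of $K$, the balance tests and challenge $j$ have $\mathbb Et=0$. Every other challenge has $t\le0$, because the first indicator in (1) vanishes. So this is a $0$-solution.

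For part 2, take a $\delta$-solution. By $\bot$, the joint action is valid with probability at least $1-\delta$. Let $K$ be given by Lemma 8, and condition on the event that exactly the members of $K$ play $0$. This preserves independence and changes probabilities by $O(\delta)$. No agent earns more than $1$ in the solution. So under the conditioned profile, every test of a member of $K$ has $\mathbb Et\le O(\delta)$.

By the balance tests, $i_1$ and $i_2$ each play a key with probability $1/2\pm O(\delta)$. Let $\mu_1,\mu_2$ be their distributions conditional on playing a key. Validity gives $\sum_j\mu_1(j)\mu_2(j)\ge1-O(\delta)$. Hence there is a key $j^*$ that $i_1$ plays with probability at least $1/2-O(\delta)$.

The agents outside $K$ all play letters with probability at least $1/4-O(\delta)$. Apply (1) to challenge $j^*$ of each of the two holders. It shows that the probability of letters $w$ with $(w,j^*)\notin A_K\cap B_K$ is $O(\delta)$.

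The rule reads $K$ and $w$ from the first sample, and reads the key of $i_1$ from the second. It succeeds with probability at least $1/8-O(\delta)$. □

A protocol is free to solve either the fallback or the guarded game. We show that this freedom does not help.

**Lemma 10** *Suppose that finding an $8\epsilon$-NE with probability $3/4$ requires $C_0$ bits on a family of games $G$. Let $H$ be $H^{\rm I}$ or $H^{\rm II}$, with $s$ pairs of sets over a universe of size $U$. If $\epsilon<1/16$, $32\epsilon\le\delta_0$, and $G\oplus H$ has at most $m$ actions, then*

$$
C_\epsilon(n,m,k)\ge\min\{C_0,\ c_0U/s-O(n\log m)\},
$$

*where $c_0>0$ and the implied constant are absolute.*

**Proof:** Let $\theta=1/(100s)$. Suppose a two-party protocol names an element of the intersection with probability at least $\theta$ on every intersecting pair. Repeating it $O(1/\theta)$ times, and checking each answer with two bits, decides disjointness. That task needs $\Omega(U)$ bits [9, 10]. By the minimax theorem, there is therefore a distribution $\mu$ on intersecting pairs under which every protocol with at most $c_0U/s-2$ bits names an element of the intersection with probability less than $\theta$.

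Take a protocol as in Definition 3 whose cost is below the second term of the minimum. Fix any $G$ in the family. Draw the $s$ pairs independently from $\mu$, and run the protocol on $G\oplus H$ with all portions equal to $0$. These portions $k$-agree, by Lemmas 7 and 9. Let $\pi$ be the output.

We claim that $\pi'$ is a $32\epsilon$-solution with probability at most $1/10$. Suppose not, and let each agent publish two samples from $\pi_i'$, at a total cost of $O(n\log m)$ bits. By Lemma 9, an element of some intersection is named with probability greater than $1/100$. For some fixed pair, this happens with probability greater than $\theta$.

The first set of this pair affects the payoff of just one agent, and the second set does not affect that agent's payoff. Alice can simulate that agent and Bob the rest, drawing the other pairs with shared randomness. This contradicts the choice of $\mu$ and proves the claim.

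By Lemma 7, $\bar\pi$ is an $8\epsilon$-NE of $G$ with probability at least $8/10$. This holds for every $G$ in the family. Drawing all the pairs with shared randomness thus gives a protocol for the family, so the cost is at least $C_0$. □

We can now prove the main result.

**Theorem 11** *For each $n\ge2$ there is $\epsilon_0>0$ such that, for all fixed $0<\epsilon\le\epsilon_0$ and $1\le k\le n-1$, we have $C_\epsilon(n,m,k)=\Theta(m^\nu)$, where*

$$
\nu=\begin{cases}n-1&\text{if }k=1,\\ n-k+1&\text{if }2\le k\le n-2,\\ 1&\text{if }k=n-1.\end{cases}
$$

*The lower bounds hold even when all portions are pure and commonly known.*

**Proof:** The upper bounds are Lemmas 1 and 2. For the lower bounds, take the games of Lemma 6 with at most $m/2$ actions, and let $M=\lfloor m/8\rfloor$. Use $H^{\rm I}$ when $k\in\{1,n-1\}$, and $H^{\rm II}$ otherwise. The guarded game has at most $3M+6\le m/2$ actions. In each case $U=M^\nu$ and $s\le\binom nk$. Since $\nu\le n-1$ and $C_0=\Omega(m^{n-1/2})$, Lemma 10 gives $\Omega(m^\nu)$. □

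### 5.4 Convergence in self-play and no-regret

Theorem 11 determines the best convergence time. Also requiring the other two properties sought in [1] does not increase it.

**Corollary 12** *Let $n,k,\epsilon,\nu$ be as in Theorem 11, and adopt the assumptions of section 4.*

1. *Suppose that, on all games with $k$-agreeing portions, the learners' profile in round $T$ is an $\epsilon$-NE with probability at least $9/10$. Then $T=\Omega(m^\nu/\log m)$.*
2. *For rational payoffs of known bit length, there is a no-regret learner that converges almost surely to the set of best responses against eventually stationary opponents, and has the following property. In self-play with $k$-agreeing portions, with probability at least $9/10$, all profiles from round $O(m^\nu/\log m)$ onward are $\epsilon$-NE, and they eventually equal one exact NE.*

**Proof:** A protocol can simulate a round with $n\lceil\log_2m\rceil$ bits. This proves part 1. For part 2, the learner uses three phases.

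In the first phase, the agents run the protocol of section 5.1 with accuracy $\epsilon/2$, encoding $\lfloor\log_2m\rfloor$ bits in each action. That protocol needs no shared randomness, has a public output, and succeeds with probability at least $0.99$. It consists of $O(1)$ long messages and $O(\sqrt m\log^2m)$ messages of $O(\log m)$ bits. So it fits into a fixed number $O(m^\nu/\log m)$ of rounds. Malformed messages are replaced by defaults.

In the second phase, each agent transmits its exact payoff matrix. To send a bit, it mixes its output policy with action 1 or action 2, giving that action weight $\epsilon/(8n)$. The profile remains an $\epsilon$-NE. Each bit is repeated a fixed number of times, large enough that all bits are correctly decoded from the action frequencies with probability at least $0.99$.

In the third phase, each agent plays its part of an NE of the decoded game, selected by a fixed rule. Let $B$ be a large constant, depending on $n$ and $m$. If the agent's regret in realized payoffs over the first $t$ rounds of this phase ever exceeds $Bt^{2/3}$, it switches permanently to exponential weights with rate $t^{-1/2}$. At an NE, the regret with respect to each action is a supermartingale with bounded increments. By Azuma's inequality and a union bound, no agent ever switches, with probability at least $0.99$. This proves the self-play claim.

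Against arbitrary opponents, the first two phases have bounded length. Afterwards, either the realized regret stays below $Bt^{2/3}$, or the no-regret guarantee of exponential weights applies [17]. Realized regret and regret in policies differ by $o(T)$ almost surely.

Against eventually stationary opponents, apply the strong law of large numbers. An agent that never switches must be playing a best response. After a switch, the cumulative payoff of each inferior action falls behind linearly, so its probability tends to zero. □

The payoffs of our hard games come from a finite set of rationals that does not depend on $m$. So part 1 also holds under the precision assumption of part 2.

### 5.5 Many agents and observed policies

When the number of agents grows, even agreement among every 99% of them leaves an exponential cost.

**Theorem 13** *There are absolute constants $\epsilon,c_1>0$ such that, for all large $n$ and all $1\le k<n$,*

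$$
c_12^{c_1(n-k)}-O(n\log n)\ \le\ C_\epsilon(n,6,k)\ \le\ O(n6^{n-k}+n\log n).
$$

*In particular, $C_\epsilon(n,6,k)$ is polynomial in $n$ if and only if $n-k=O(\log n)$.*

**Proof:** The upper bound is Lemma 1. By Theorem 2.2 of [7], finding an approximate NE of an $n$-agent two-action game needs $2^{\Omega(n)}$ bits of randomized communication, for some absolute accuracy. Letting each agent output only its own policy, at half that accuracy, saves at most the $O(n\log n)$ bits needed to publish rounded policies.

Use these games as fallbacks, together with $H^{\rm I}$ for $M=2$. The combined game has $2+3+1=6$ actions. Lemma 10 applies with $s=1$, $U=2^{n-k}$ and $\delta_0=1/4$. □

The learners of [1] observe policies as well. If each probability is observed to $b$ bits, then a round can be simulated with $O(nmb)$ bits. Dividing the bounds of Theorems 11 and 13 by this quantity gives lower bounds on the number of rounds. With unlimited precision, a single probability can encode a payoff matrix, and the communication bounds no longer apply. A computational obstacle remains.

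**Theorem 14** *Fix $n\ge3$ and $1\le k\le n-2$. Given all payoff matrices and $k$-agreeing portions, computing an $\epsilon$-NE is PPAD-hard for $\epsilon$ inverse-polynomial in $m$.*

**Proof:** Finding an inverse-polynomially accurate NE of an $M\times M$ game $(\mathbf X,\mathbf Y)$ with payoffs in $[0,1]$ is PPAD-hard [18]. Let $\eta$ be a small constant multiple of the required accuracy. In the fallback $G$, agents 1 and 2 play this game and all others receive $0$.

Define $H$ with $P_i=\{0\}\cup[M]$ and the single objection $\bot$, which pays $1$. Regular actions pay $0$ unless exactly $k$ agents play $0$. In that case $i_1$ receives $1+\eta\mathbf X(a_{i_1},a_{i_2})$, agent $i_2$ receives $1+\eta\mathbf Y(a_{i_1},a_{i_2})$, and all others receive $1$. For any $K$, we get a $0$-solution by letting $i_1,i_2$ play an NE of $(\mathbf X,\mathbf Y)$ and letting $i_3,\dots,i_r$ play action 1. So the all-zero portions $k$-agree in $G\oplus H$.

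Take an $(\eta^2/32)$-NE of $G\oplus H$. By Lemma 7, it either solves $G$ to the required accuracy or gives an $\eta^2$-solution of $H$. In the latter case, $\bot$ forces exactly $k$ zeros with probability at least $(1-\eta^2)/(1+\eta)=1-\eta$. Take $K$ from Lemma 8, and let $z_1,z_2$ be the policies of $i_1,i_2$ conditioned on being nonzero.

Up to a term independent of $a$, a nonzero action $a$ earns agent $i_1$ the payoff $\eta\big(\mathbf X(a,z_2)\pm O(\eta)\big)$. Moving all its nonzero probability, which is at least $1/2$, to one such action gains at most $\eta^2$. So $z_1$ is within $O(\eta)$ of a best response to $z_2$. The same argument applies to $i_2$. Hence $(z_1,z_2)$ is an $O(\eta)$-NE of $(\mathbf X,\mathbf Y)$. □

## 6 Conclusion

We have determined, up to constant factors, the communication needed at every level of agreement between the assumptions of $RV_{\sigma(t)}$ and ReDVaLeR, for a fixed number of agents and small fixed accuracy. With arbitrary portions and observed actions, any extension of $RV_{\sigma(t)}$ to all games needs $\Omega(m^{n-1}/\log m)$ rounds in the worst case. An asymptotically no-regret learner meets this bound.

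That learner communicates deliberately through its actions, and we have not optimized its regret rate. It remains open whether dynamics of replicator type can approach the same convergence time, and how large $\epsilon$ can be before the exponents in Table 1 change.
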